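# From Small Noise to a Half Turn: The Worst-Case Error of Maximum Likelihood Orientation Estimation

Claude

*Autonomous unpublished manuscript*

*Abstract*—Carlone and Censi reduced maximum likelihood estimation of planar orientations to an integer quadratic program, and observed that its solution may be biased. This paper determines how large the bias can be. Consider connected graphs with at most $m$ edges and independent wrapped Gaussian noise of standard deviation $\sigma$. We prove that the largest expected error of the globally optimal estimate across an edge is, up to absolute constants, $\min\{1,\sigma+m\sigma^4\}$. The lower bound holds for planar graphs of maximum degree three. For small $\sigma$, there are such graphs with $O(\sigma^{-4})$ edges on which the estimate rotates almost half of the map by almost $180^\circ$ relative to the other half, although dead reckoning aligns the two with vanishing error. The examples come from a universality theorem: after the inner nodes are optimized, the cost of a series-parallel graph can approximate any even continuous function on the circle, up to scale and offset. The same theorem shows that, for $\sigma=m^{-\beta}$ with rational $\beta\in(0,1/2)$, no polynomial-time algorithm computes the estimate on all graphs, even from data that follow the noise model, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

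## I. INTRODUCTION

In *orientation graph optimization*, each node of a graph has an unknown heading, and each edge carries a noisy measurement of the difference between two headings. Carlone and Censi [1] showed that the maximum likelihood estimate solves a closest vector problem in a lattice. They also wrote its error as a Gaussian term, which would be present in a linear problem, plus a bias caused by wrong wraparounds. Having no bound on the bias, they turned to a list of estimates, one of which is free of it with prescribed probability.

This paper asks how far that guarantee can be extended to the maximum likelihood estimate itself. Let $R$ be the variance of a relative orientation in the linear problem, and let $S$ be the sum of all measurement variances. We prove that the expected error is $O(\sqrt R+RS)$ on every connected graph, and we construct graphs that attain this bound until it reaches a constant.

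The second term involves the whole graph. Poorly constrained regions, whose noise one might expect to average out, can exert a systematic torque on two nodes that are joined by a short, accurate path. The torque can reverse their relative orientation with probability close to one. This happens with known variances, no outliers, and exact optimization.

*Related work in robotics*: In the linear problem, $R$ is an effective resistance [2], and the same quantity governs Cramér–Rao bounds for rotations [3]. Certifiable solvers compute the global optimum when the noise is moderate [4]. Its distance from the truth has been bounded by Doherty *et al.* [5, Theorem 5], and Ding *et al.* [6] bound a region containing it in the $2$-norm and the $\infty$-norm. These bounds depend on a spectral gap, which is small in graphs with long corridors. Our upper bound needs no gap, and it comes with matching examples.

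*Related work in other fields*: For phase synchronization on complete graphs, and on sufficiently dense random graphs, maximum likelihood is accurate and asymptotically minimax at high signal-to-noise ratio [7]–[9]. Spectral guarantees for general graphs appear in [10]. Neyman and Scott [11] showed that many nuisance parameters can make maximum likelihood inconsistent, and related effects occur for Fréchet means in quotient spaces [12]. Our examples are of this kind, with the other orientations as nuisance parameters. We borrow two techniques: the relation between small-ball probabilities and packing [13], and the use of series and parallel composition to simulate interactions, familiar from work on the Tutte polynomial [14], [15].

*Paper outline*: Sections II and III introduce the notation and the problem.

Section IV proves the upper bound for arbitrary variances (Theorem 4).

Section V shows that series-parallel graphs can simulate every even continuous cost (Theorem 8). As a consequence, the error can approach any symmetric distribution while $R\to0$.

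Section VI proves the matching lower bound (Theorem 12) and constructs the half turn (Theorem 13). The half turn also occurs for the Langevin model used in [4], [5].

Section VII shows that $1/2$ is the critical noise exponent for computing the estimate from random data, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 15).

*Relation with previous work*: The closest earlier result is [1, Section V]. Lemma 1 below restates its error decomposition. Its example is a single loop whose accumulated noise exceeds $\pi$. On a single loop, however, the expected error across an edge is at most $2\sigma$, comparable to that of the raw measurement. The hardness discussion in [1, Section IV-G] refers to general integer programs, with arbitrary data. To our knowledge, the five theorems above are new.

## II. PRELIMINARIES

Table I lists the main symbols.

TABLE I. MAIN SYMBOLS

| Symbol | Meaning |
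|---|---|
| $\mathbb T$, $Q$ | Circle; squared distance from $0$ |
| $m$, $S$ | Number of edges; sum of their variances |
| $R_{uv}$ | Effective resistance between $u$ and $v$ |
| $\Delta_{uv}$ | Error in the estimated relative orientation |
| $\Lambda$ | Lattice of wraparound errors |
| $F_H$ | Profile of a two-terminal graph $H$ |
| $\square$ | Infimal convolution |

### A. Angles

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $\phi\in\mathbb T$, let $|\phi|\in[0,\pi]$ be its distance from $0$, and let $Q(\phi)=|\phi|^2$. Real numbers are reduced modulo $2\pi$ when added to angles. The letter $U$ denotes a uniform angle, represented in $(-\pi,\pi)$.

### B. Graphs and resistances

Graphs are connected, with nodes $0,\dots,n$ and $m$ arbitrarily directed edges. Edge $e$ has variance $\sigma_e^2>0$. Put $P=\operatorname{diag}(\sigma_e^2)$ and $S=\sum_e\sigma_e^2$. The reduced incidence matrix $A$ satisfies $(A^{\mathsf T}x)_e=x_j-x_i$ for $e=(i,j)$, where $x_0=0$. We equip $\mathbb R^m$ with

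$$\langle a,b\rangle=\sum_e a_eb_e/\sigma_e^2,\qquad \|a\|^2=\langle a,a\rangle .$$

Vectors $A^{\mathsf T}x$ are called *gradients*, and $\mathcal H$ is their orthogonal complement.

Regard $\sigma_e^2$ as a resistance. The potential $g$ of a unit current from $v$ to $u$ satisfies

$$\sum_{e=(i,j)}\frac{(g_j-g_i)(f_j-f_i)}{\sigma_e^2}=f_v-f_u \tag{1}$$

for every complex function $f$ on the nodes. The effective resistance is $R_{uv}=g_v-g_u$, and $g_u\le g\le g_v$ by the maximum principle. Moreover, $R_{uv}$ is at most the total variance of any path from $u$ to $v$.

### C. Random functions on the circle

We identify continuous functions on $\mathbb T$ that differ by a constant. They form a separable Banach space with norm $\operatorname{osc}F=\max F-\min F$. The *infimal convolution*

$$(F\,\square\,G)(\phi)=\min_{y\in\mathbb T}\{F(\phi-y)+G(y)\}$$

is monotone in each argument and commutes with adding constants. Hence

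$$\operatorname{osc}(F\,\square\,G-F'\,\square\,G')\le\operatorname{osc}(F-F')+\operatorname{osc}(G-G'). \tag{2}$$

For random functions with integrable norm, $D(F,G)$ denotes the Wasserstein distance between their laws, that is, the infimum of $\mathbb E\operatorname{osc}(F-G)$ over all couplings.

## III. PROBLEM STATEMENT: THE ERROR OF THE GLOBAL OPTIMUM

The true orientations are $\theta_i^\circ\in\mathbb T$, with $\theta_0^\circ=0$. On each edge $e=(i,j)$ we observe the angle $\delta_e=\theta_j^\circ-\theta_i^\circ+\epsilon_e$, where the $\epsilon_e\sim\mathcal N(0,\sigma_e^2)$ are independent. Following [1, Problem 3], the *maximum likelihood estimate* $\theta^\star$ is the minimizer of

$$J(\theta)=\sum_{e=(i,j)}Q(\theta_j-\theta_i-\delta_e)/\sigma_e^2,\qquad\theta_0=0 .$$

The argument of $Q$ is the *residual* of the edge. This cost keeps the dominant term of the wrapped Gaussian density; Section VI-D treats the exact density.

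In terms of $x=\theta-\theta^\circ$, the residual is $x_j-x_i-\epsilon_e$. The error $x^\star=\theta^\star-\theta^\circ$ therefore does not depend on $\theta^\circ$. We study

$$\Delta_{uv}=x_v^\star-x_u^\star\in\mathbb T,$$

which is also independent of the reference frame.

**Problem 1** (Worst-case error). *For $\sigma>0$ and integers $1\le d\le m$, determine*

$$\operatorname{Err}(m,\sigma,d)=\max\ \mathbb E|\Delta_{uv}| .$$

*The maximum is over connected graphs with at most $m$ edges, all of variance $\sigma^2$, and over nodes $u,v$ joined by a path of at most $d$ edges.*

For comparison, adding the measurements along that path gives an expected error of at most $\sigma\sqrt d$.

## IV. AN UPPER BOUND ON THE BIAS

We first express the bias as the phase of a lattice vector. We then bound the phase by the squared length of that vector, and the expected squared length by a multiple of $S$.

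### A. Separating the bias from the Gaussian error

Let $\Lambda$ be the orthogonal projection of $2\pi\mathbb Z^m$ onto $\mathcal H$. This is the lattice of [1, Problem 7], written without a cycle basis. It is discrete, because an element of $\mathcal H$ is determined by its signed sums along circuits, and for elements of $\Lambda$ these sums lie in $2\pi\mathbb Z$.

If $h$ is the projection of $2\pi k$, write $2\pi k=h-A^{\mathsf T}\psi$. Then

$$h_e\equiv\psi_j-\psi_i\pmod{2\pi}\qquad\text{for }e=(i,j). \tag{3}$$

Thus $h$ determines $\psi$ modulo $2\pi$. We call $\psi$ the *phase* of $h$. Finally, write $\epsilon=A^{\mathsf T}z+\epsilon^\perp$ with $\epsilon^\perp\in\mathcal H$.

**Lemma 1** (Error decomposition; cf. [1, Lemma 17]). *Almost surely there is a unique $h^\star\in\Lambda$ closest to $\epsilon^\perp$, and $x^\star=z+\psi^\star$, where $\psi^\star$ is its phase. The vector $z$ is independent of $h^\star$, and $z_v-z_u\sim\mathcal N(0,R_{uv})$.*

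*Proof:* The cost at $x$ is the minimum over $k\in\mathbb Z^m$ of

$$\|A^{\mathsf T}x+2\pi k-\epsilon\|^2=\|A^{\mathsf T}(x-\psi-z)\|^2+\|h-\epsilon^\perp\|^2 .$$

This gives the formula for $x^\star$. The vector $\epsilon$ is a standard Gaussian for our inner product. So ties have probability zero, $z$ is independent of $\epsilon^\perp$, and $z$ has covariance $(AP^{-1}A^{\mathsf T})^{-1}$. ∎

### B. From length to phase

**Lemma 2.** *If $h\in\Lambda$ has phase $\psi$, then $|\psi_v-\psi_u|\le R_{uv}\|h\|^2$.*

*Proof:* Shift the potential in (1) so that $|g|\le R_{uv}/2$, and take $f=e^{\mathrm i\psi}$. On an edge $e=(i,j)$, define for $t\in[0,1]$

$$g_e(t)=g_i+t(g_j-g_i),\qquad f_e(t)=f_i\,e^{\mathrm ih_et}.$$

By (3), $f_e(1)=f_j$. Integration by parts gives

$$(g_j-g_i)(f_j-f_i)=\int_0^1g_e'f_e'\,dt=\mathrm ih_e(g_jf_j-g_if_i)+h_e^2\int_0^1g_ef_e\,dt .$$

Divide by $\sigma_e^2$ and sum over the edges. The first terms on the right sum to zero, since $h$ is orthogonal to gradients. Hence $|f_v-f_u|\le R_{uv}\|h\|^2/2$. The shorter arc between two points of the circle is at most $\pi/2$ times their chord. ∎

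### C. The lattice has few short vectors

The next proof applies the small-ball packing argument of [13] along a tour of the graph.

**Lemma 3.** *For every $\lambda>0$, $\ \sum_{h\in\Lambda}e^{-\|h\|^2/\lambda}\le e^{\lambda S}$.*

*Proof:* Take a closed walk from node $0$ that traverses each edge twice, spending time $\sigma_e^2$ on each traversal of $e$. Let $w_h:[0,2S]\to\mathbb R$ start at zero and change linearly by $\pm h_e$ during each traversal, according to its direction. The map $h\mapsto w_h$ is linear, and $\int\dot w_h^2=2\|h\|^2$.

Suppose that $h\in\Lambda$ and $\sup|w_h|<\pi$. By (3), the values of $w_h$ at two visits to the same node are congruent modulo $2\pi$, so they are equal. Then $h$ is a gradient, and hence $h=0$. It follows that the translates $w_h+\mathcal K$, $h\in\Lambda$, of the set $\mathcal K=\{w:\sup|w|<\pi/2\}$ are disjoint.

Let $X$ be a Brownian motion on $[0,2S]$ with variance $\lambda$ per unit time. The Cameron–Martin formula and the symmetry of $\mathcal K$ give

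$$\mathbb P(X\in w_h+\mathcal K)=e^{-\|h\|^2/\lambda}\,\mathbb E\Big[\cosh\Big(\tfrac1\lambda\!\int\dot w_h\,dX\Big);X\in\mathcal K\Big]\ge e^{-\|h\|^2/\lambda}\,\mathbb P(X\in\mathcal K).$$

The left sides sum to at most one. Stopping the martingale $e^{\lambda t/2}\cos X_t$ when $|X_t|=\pi/2$ gives

$$1=e^{\lambda S}\,\mathbb E[\cos X_{2S};X\in\mathcal K]\le e^{\lambda S}\,\mathbb P(X\in\mathcal K),$$

and the claim follows. ∎

### D. The resulting guarantee

**Theorem 4** (Upper bound). *On every connected graph, $\Delta_{uv}=Z_{uv}+B_{uv}$, where $Z_{uv}\sim\mathcal N(0,R_{uv})$, the angle $B_{uv}$ is independent of $Z_{uv}$, and*

$$\mathbb E|B_{uv}|\le256\,R_{uv}S .$$

*For every $s>0$, with probability at least $1-e^{-s}$, all pairs of nodes satisfy $|B_{uv}|\le R_{uv}(256S+16s)$.*

*Proof:* Take $Z_{uv}=z_v-z_u$ and $B_{uv}=\psi_v^\star-\psi_u^\star$. If $h^\star=h$, then $h$ is at least as close to $\epsilon^\perp$ as $0$ is, so $\langle h,\epsilon\rangle\ge\|h\|^2/2$. Since $\langle h,\epsilon\rangle\sim\mathcal N(0,\|h\|^2)$,

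$$\mathbb P(h^\star=h)\le e^{-\|h\|^2/8}. \tag{4}$$

Lemma 3 with $\lambda=16$ now gives $\mathbb E\,e^{\|h^\star\|^2/16}\le e^{16S}$. Apply the inequalities of Jensen and Markov, followed by Lemma 2. ∎

In particular, suppose that $R_{uv}\to0$ and $S\sqrt{R_{uv}}\to0$. Then $\Delta_{uv}$ is asymptotically Normal, with the variance that [1, Proposition 22] gives for one member of a list.

## V. SHAPING THE LIKELIHOOD: FROM A PARABOLA TO ANY EVEN FUNCTION

To attain Theorem 4, we need a subgraph whose cost prefers a wrong answer on average. This section shows that any symmetric preference can be arranged. Variances are arbitrary for now, and Section VI makes them equal.

### A. Profiles

The *profile* of a graph $H$ with terminals $u,v$ is the random function

$$F_H(\phi)=\min\Big\{\sum_{e=(i,j)}Q(x_j-x_i-\epsilon_e)/\sigma_e^2\ :\ x_v-x_u=\phi\Big\}.$$

Its minimizer is $\Delta_{uv}$. Profiles add under parallel composition and combine by $\square$ under series composition. A *network* is a two-terminal graph built from single edges by these two operations.

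By the triangle and Cauchy–Schwarz inequalities, a path of total variance $s$, directed from $u$ to $v$, has profile

$$Q\Big(\phi-\sum_e\epsilon_e\Big)\Big/s, \tag{5}$$

and its optimal residuals are proportional to the variances. An edge of large variance is thus shorthand for a long path of accurate measurements.

**Definition 5.** *A random function $F$ is* realizable *if there are networks $H_t$, indexed by real $t\ge1$, such that $D(F_{H_t}/t,F)\to0$ as $t\to\infty$.*

The deterministic function $Q$ is realizable, by a single edge of variance $1/t$.

**Lemma 6** (Closure properties). *Let $F$ and $G$ be independent and realizable.*

1. *The functions $F+G$, $F\,\square\,G$, and $cF$ for $c>0$ are realizable. So is every $D$-limit of realizable functions.*
2. *The deterministic function $\mathbb EF$ is realizable.*
3. *If $V$ is deterministic and realizable, and $G$ almost surely has a unique minimizer $Y$, then $V(\cdot-Y)$ is realizable.*

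*Proof:* For 1), use parallel composition, series composition with (2), the networks $H_{ct}$, and the triangle inequality for $D$, respectively.

For 2), averages of independent copies of $F$ are realizable by 1). They converge in mean to $\mathbb EF$, by the law of large numbers in a separable Banach space.

For 3), normalize $\min G=0$ and let $c\to\infty$ in $V\,\square\,(cG)$. For every $\phi$, the value is at most $V(\phi-Y)$, and any minimizing $y$ satisfies $G(y)\le\operatorname{osc}V/c$. These sublevel sets shrink to $Y$. So $V\,\square\,(cG)\to V(\cdot-Y)$ uniformly, almost surely. All these functions have norm at most $\operatorname{osc}V$, so the convergence also holds in $D$. ∎

### B. An averaging rule

A bundle of very many, very long paths carries almost no information about its terminals. Nevertheless, its profile fluctuates strongly, and it holds the terminals at a random relative angle. Lemma 16, in the Appendix, makes this precise: some realizable function has a unique, uniformly distributed minimizer.

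**Lemma 7.** *Let $V_0,V_1,V_2$ be deterministic and realizable. Suppose that $y\mapsto V_1(y)+V_2(y-U)$ almost surely has a unique minimizer $Y$. Then $\phi\mapsto\mathbb EV_0(\phi-Y)$ is realizable.*

*Proof:* By Lemma 16 and part 3 of Lemma 6, $V_2(\cdot-U)$ is realizable. Apply parts 1, 3 and 2 of Lemma 6, in that order. ∎

### C. Universality

The noise is symmetric, so a deterministic realizable function must be even. There is no other restriction.

**Theorem 8** (Universality). *Every even continuous function on $\mathbb T$ is realizable.*

*Proof:* We enlarge the supply of realizable functions in five steps.

*1) Negation with a half turn.* In Lemma 7, take $V_1=(1-p)Q$ and $V_2=pQ$, where $0<p<1$. The minimizer lies on the shorter arc from $0$ to $U$ and equals $pU$. For any deterministic realizable $V$, we have, up to a constant,

$$\frac p{1-p}\,\mathbb EV(\phi-pU)=-\frac1{2\pi(1-p)}\int_{|y-\pi|\le(1-p)\pi}V(\phi-y)\,dy .$$

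Letting $p\to1$ shows that

$$(TV)(\phi)=-V(\phi+\pi)$$

is realizable. Since $TQ=2\pi|\cdot|-Q-\pi^2$, the function $|\cdot|$ equals $(Q+TQ)/2\pi$ up to a constant, and is realizable too.

*2) A shift with two atoms.* Fix $0<a<\pi$, and take $V_1=Q$ and $V_2=2a|\cdot|$. The minimizer again lies on the shorter arc from $0$ to $U$, and it equals

$$Y_a=\max\{-a,\min\{U,a\}\}.$$

Its law has density $1/2\pi$ on $(-a,a)$ and an atom of mass $\kappa=(\pi-a)/2\pi$ at each of $\pm a$.

*3) Narrow wells.* As a distribution on $\mathbb T$, the second derivative of $TQ$ is a point mass $4\pi$ at zero plus the constant density $-2$. Put $b=\pi-a$. The second derivative of $\mathbb E(TQ)(\cdot-Y_a)$ then consists of masses $2b$ at $\pm a$, density $0$ on $|\phi|<a$, and density $-2$ on $|\phi|>a$. Hence, up to a constant,

$$\mathbb E(TQ)(\phi-Y_a)=(b^2-|\phi-\pi|^2)_+ .$$

Applying $T$ and rescaling shows that the well

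$$\omega_b(\phi)=-(1-|\phi|^2/b^2)_+$$

is realizable for every $0<b<\pi$.

*4) Moving the wells.* Now fix $0<a<\pi$ and $c>0$, and let $b<\min\{a,\pi-a\}$ be a separate parameter. By Lemma 7, the function

$$G_b(y)=\frac c\kappa\,\mathbb E\,\omega_b(y-Y_a)=c\,\omega_b(y-a)+c\,\omega_b(y+a)+r_b(y)$$

is realizable. The remainder comes from the continuous part of the law of $Y_a$, so $|r_b|\le cb/(\pi\kappa)$. The main term takes values in $[-c,0]$, equals $-c$ at $\pm a$, and vanishes at distance $b$ or more from these points. Therefore, as $b\to0$, the function $c+(|\cdot|\,\square\,G_b)$ converges uniformly to

$$\tau_{a,c}(\phi)=\min\{|\phi-a|,\ |\phi+a|,\ c\}.$$

So $\tau_{a,c}$ is realizable. Taking limits extends this to $a=0$ and $a=\pi$.

*5) Interpolation.* Let $V$ be even and continuous, and subtract a constant so that $V<0$. Put $c=\pi/k$. On $[0,\pi]$, the functions $1-\tau_{jc,c}/c$, for $0\le j\le k$, are the hat functions of the grid with spacing $c$. Up to a constant, the piecewise linear interpolant of $V$ is therefore

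$$\sum_{j=0}^k\frac{-V(jc)}c\,\tau_{jc,c}.$$

The coefficients are positive, so the interpolant is realizable. Let $k\to\infty$. ∎

The preference for the truth is lost in step 4. The shift $Y_a$ has mean zero, but a narrow well responds to its modes, which are at $\pm a$.

### D. Possible distributions of the error

**Corollary 9.** *A probability law $\mu$ on $\mathbb T$ is the weak limit of the laws of $\Delta_{uv}$, along some sequence of networks with $R_{uv}\to0$, if and only if it is invariant under $\phi\mapsto-\phi$.*

*Proof:* Necessity follows from the symmetry of the noise. For sufficiency, by approximation we may assume that $\mu$ has a smooth, positive, even density $p$. Define on $\mathbb R$

$$\Psi(y)=2\pi\int_0^yp(s)\,ds,\qquad V(y)=2\int_0^y(\Psi(s)-s)\,ds .$$

The function $\Psi(s)-s$ is odd and $2\pi$-periodic, so $V$ is even and $2\pi$-periodic. Hence $G=V+Q(\cdot-U)$ is realizable. Minimizing $G$ on $\mathbb T$ amounts to minimizing $V(y)+(y-U)^2$ on $\mathbb R$. The derivative is $2(\Psi(y)-U)$, so the unique minimizer is $\Psi^{-1}(U)$, which has law $\mu$.

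Take networks $H_t$ that realize $G$, and add an edge of variance $t^{-1/2}$ between the terminals. Then $R_{uv}\le t^{-1/2}$, while $F_{H_t}/t$ changes by at most $\pi^2t^{-1/2}$. Minimizers are continuous under uniform convergence to a function with a unique minimizer, so $\Delta_{uv}$ converges in law to $\mu$. ∎

## VI. WORST-CASE GRAPHS

In the graphs produced by this section, all edges have the same variance $\sigma^2$. We call a graph *plain* if it is simple, planar, and of maximum degree at most three. A two-terminal graph is plain if it is still plain after its terminals are joined by a new path of at least two edges.

### A. Equal variances and bounded degree

Theorem 8 gives no control over the size of a network. We use it only once, to obtain a fixed block, and then amplify the block by repetition.

**Proposition 10.** *Let $V$ be even and continuous, and let $\eta>0$. There is $C\ge1$ such that, whenever*

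$$C\le K\le 1/(C\sigma^2), \tag{6}$$

*some plain two-terminal graph with at most $CK/\sigma^2$ edges has a profile $F$ with*

$$\mathbb E\operatorname{osc}(F-KV)\le\eta K .$$

*Proof:* By Theorem 8, there are a network $H$ and a number $t\ge1$ with

$$\mathbb E\operatorname{osc}(F_H-tV)<\eta t/4. \tag{7}$$

Draw $H$ in the plane with both terminals on the outer face. Replace each node by a tree of maximum degree three, whose root has degree one and whose leaves receive the incident edges in their planar order. The roots at $u$ and $v$ are the new terminals, and they stay on the outer face. By Lemma 17 in the Appendix, (7) still holds if the tree edges have small enough variances.

The law of a profile is $D$-continuous in the variances. Indeed, write each noise as its standard deviation times a fixed standard Gaussian, and compare the edge costs uniformly. We may therefore assume that the variances $s_e$ of $H$ are rational.

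Replace each edge $e$ by a path of $\lceil s_e/\sigma^2\rceil$ edges of variance $\sigma^2$, and call the result a *block*. By (5) and continuity, the block satisfies (7) for all small $\sigma$. It has at most $C_1/\sigma^2$ edges, and its profile is $M$-Lipschitz. Here $C_1$ and $M$ do not depend on $\sigma$: one can take $M=2\pi/s_e$, where $e$ is the edge of $H$ at $v$.

Put $N=\lceil K/t\rceil$ and $k=\lceil\log_2N\rceil$. Take two complete binary trees of depth $k$, with the terminals as roots, and join $N$ pairs of corresponding leaves by blocks. This graph is plain. In each tree, let $n_f$ count the used leaves below edge $f$. Then

$$\sum_fn_f=Nk,\qquad\sum_fn_f^2\le4^k\le4N^2 .$$

Let $F_1,\dots,F_N$ be the profiles of the blocks. Lemma 17, applied to both trees, gives

$$\mathbb E\operatorname{osc}\Big(F-\sum_jF_j\Big)\le4M\sigma Nk+4M^2N^2\sigma^2 .$$

If $C\ge2t$, then $N\le Nt\le2K$. Together with (7), this yields

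$$\frac{\mathbb E\operatorname{osc}(F-KV)}K\le\frac\eta2+\frac{t\operatorname{osc}V}K+8M\sigma k+16M^2K\sigma^2 .$$

Under (6), $\sigma\le1/C$ and $k\le2+2\log_2(1/\sigma)$. So the last three terms tend to zero uniformly as $C\to\infty$. Finally, the number of edges is at most $NC_1/\sigma^2+8N$, which is at most $CK/\sigma^2$ for large $C$. ∎

### B. The matching lower bound

We apply Proposition 10 to $V(\phi)=-|\phi|$, whose minimum is at $\pi$.

**Lemma 11.** *For $0<\eta\le1$ there are $C,C'\ge1$ with the following property. Under (6), some plain graph with at most $C'K/\sigma^2$ edges has nodes $u,v$ that are joined by a path of*

$$L=\lceil\pi^2/(\eta K\sigma^2)\rceil\le11/(\eta K\sigma^2)$$

*edges, with inner nodes of degree two, and that satisfy $\mathbb E|\Delta_{uv}|\ge\pi-2\eta$.*

*Proof:* Take the graph of Proposition 10 and join its terminals by a new path of $L$ edges. The size bound holds with $C'=C+11/\eta$. By (5), the profile of the path has oscillation $\pi^2/(L\sigma^2)\le\eta K$. Comparing the total profile at its minimizer $\Delta_{uv}$ with its value at $\pi$ gives

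$$K(\pi-|\Delta_{uv}|)\le\operatorname{osc}(F-KV)+\eta K .$$

Take expectations. ∎

**Theorem 12** (Worst-case error). *There is an absolute constant $c>0$ such that, for all $\sigma>0$ and $1\le d\le m$,*

$$c\min\{1,\ \sigma\sqrt d+dm\sigma^4\}\ \le\ \operatorname{Err}(m,\sigma,d)\ \le\ \min\{\pi,\ \sigma\sqrt d+256\,dm\sigma^4\}.$$

*The lower bound holds even if only plain graphs are allowed.*

*Proof:* The upper bound is Theorem 4 with $R_{uv}\le d\sigma^2$ and $S\le m\sigma^2$.

On a path of $d$ edges, the error between the endpoints is a wrapped Gaussian of variance $d\sigma^2$. This gives a lower bound of order $\min\{1,\sigma\sqrt d\}$. It remains to obtain one of order $\min\{1,dm\sigma^4\}$. Take the constants of Lemma 11 for $\eta=1$, and set

$$K=\min\{m\sigma^2/C',\ 1/(C\sigma^2)\}.$$

If $K<C$, then $m\sigma^2<CC'$ or $\sigma>1/C$. In both cases $\min\{1,dm\sigma^4\}\le CC'\min\{1,\sigma\sqrt d\}$, so the path suffices.

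If $K\ge C$, the lemma gives a graph with at most $m$ edges and $\mathbb E|\Delta_{uv}|>1$. Cut its path into $\lceil L/d\rceil$ segments of at most $d$ edges. The errors across the segments add up to $\Delta_{uv}$, so one of them has expected size at least

$$\frac1{\lceil L/d\rceil}\ge\frac12\min\Big\{1,\frac{dK\sigma^2}{11}\Big\}\ge\frac{\min\{1,dm\sigma^4\}}{22\,CC'} .$$

This is the required bound. ∎

### C. Turning half of the map

**Theorem 13** (Half turn). *For every $0<\eta<1/2$ there is $C_\eta$ such that the following holds for all $\sigma\le1/C_\eta$. Some plain graph with at most $C_\eta\sigma^{-4}$ edges has disjoint node sets $\mathcal A$ and $\mathcal B$, each containing at least a fraction $1/2-\eta$ of the nodes, such that for all $a\in\mathcal A$ and $b\in\mathcal B$:*

1. *the maximum likelihood estimate has $\mathbb E|\Delta_{ab}|\ge\pi-\eta$;*
2. *adding the measurements along one fixed spanning tree estimates $\theta_b^\circ-\theta_a^\circ$ with root mean square error at most $C_\eta\,\sigma\sqrt{\log(1/\sigma)}$.*

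*Proof:* Apply Lemma 11 with $\eta/8$ in place of $\eta$, and with $K=1/(C\sigma^2)$. The graph has $n_0=O_\eta(\sigma^{-4})$ nodes, and $L\ge8\pi^2/\eta$ depends only on $\eta$.

On the path, take the neighbor of $u$ and the neighbor of $v$. To each of them attach, by one edge at the root, a copy of the smallest complete binary tree with at least $n_0/\eta$ nodes. Let $\mathcal A$ and $\mathcal B$ be the node sets of the two trees. The graph remains plain, and each set contains at least a fraction $1/(2+\eta)$ of the nodes. The trees have depth $k=O_\eta(\log(1/\sigma))$. A breadth-first spanning tree rooted at $u$ therefore gives 2).

The new edges are bridges. Their optimal residuals vanish, and $\Delta_{uv}$ is unchanged. By (5), each residual on the path has size at most $\pi/L$. Hence $\Delta_{ab}-\Delta_{uv}$ is a signed sum of two such residuals and at most $2k+4$ independent noise terms. It follows that

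$$\mathbb E|\Delta_{ab}|\ge\pi-\eta/4-2\pi/L-\sigma\sqrt{2k+4}\ge\pi-\eta$$

for small $\sigma$. ∎

### D. Other likelihoods

The half turn is not caused by truncating the wrapped Gaussian density.

**Proposition 14.** *Theorem 13 also holds for every global maximizer of the exact wrapped Gaussian likelihood. It holds as well for Langevin noise, with density proportional to $\exp(\sigma^{-2}\cos\epsilon)$, and every global maximizer of the Langevin likelihood.*

*Proof:* In both models the cost is $\sigma^{-2}\sum_e\rho(r_e)$, where $r_e$ is the residual and $\rho(0)=0$. We claim that, for small $\sigma$,

$$Q/3\le\rho\le Q,\qquad\text{and}\qquad\rho(r)/Q(r)\to1\ \text{ as }(r,\sigma)\to(0,0). \tag{8}$$

For Langevin noise, $\rho(r)=2-2\cos r$, and (8) is clear. For the wrapped Gaussian and $r\in[-\pi,\pi]$,

$$Q(r)-\rho(r)=2\sigma^2\log\frac{\Theta(r)}{\Theta(0)},\qquad\Theta(r)=1+2\sum_{j\ge1}e^{-2\pi^2j^2/\sigma^2}\cosh\frac{2\pi jr}{\sigma^2}.$$

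This difference is nonnegative and $O(\sigma^2)$. For $|r|\le\pi/2$ it is $o(1)\,r^2$ as $\sigma\to0$, because $\cosh y-1\le y^2e^{|y|}/2$. This proves (8).

Consider a path of $L$ edges with fixed end values. By (8), its optimal cost is at most (5), so its optimal residuals are at most $\pi\sqrt{3/L}$. If $L\sigma^2\to s>0$ as $\sigma\to0$, the second part of (8) shows that its profile differs uniformly from (5) by $o(1)$. Using (5) for all the paths inside the blocks thus changes the profile in Proposition 10 by only $o(K)$.

For Langevin noise, represented in $(-\pi,\pi]$, all moments of $\epsilon/\sigma$ converge to those of a standard Gaussian, by dominated convergence. By Lyapunov's central limit theorem, the noise sum on such a path converges to $\mathcal N(0,s)$ in Wasserstein distance. So blocks satisfy (7) for small $\sigma$ in both models.

The other steps change only by constants. We have $\mathbb E\epsilon^2\le2\sigma^2$, and Lemma 17 holds with $3/4$ in place of $1/4$. The profile of the path in Lemma 11 still lies in $[0,\pi^2/(L\sigma^2)]$. In Theorem 13 the residual bound becomes $\pi\sqrt{3/L}$, which we make small by increasing $C$, and hence $L$. ∎

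## VII. COMPLEXITY UNDER THE NOISE MODEL

A hardness reduction is usually free to choose the measurements. Theorem 8 lets us encode an instance in the graph alone, and draw the measurements from the model. Algorithms receive them to a polynomial number of bits.

**Theorem 15** (Computational threshold). *Fix a rational $\beta>0$. Consider connected graphs with $m$ edges and noise $\sigma=m^{-\beta}$ on every edge.*

1. *Let $\beta<1/2$. Suppose that a randomized polynomial-time algorithm, for every graph and every $\theta^\circ$, returns $\theta$ with $J(\theta)\le\min J+1$ with probability at least $2/3$ over the noise and its own choices. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *Let $\beta>1/2$. Then rounding along the fundamental circuits of any spanning tree, followed by one linear solve, returns $\theta^\star$ with probability tending to one as $m\to\infty$.*

*Proof:* 1) For some $\alpha<1$, it is NP-hard to approximate unweighted Max-Cut within a factor $\alpha$ [16]. Take an instance, which we may assume connected, with $q$ edges and maximum cut $q^\star\ge q/2$. Fix $\eta<(1-\alpha)/5$, take $C$ from Proposition 10 for $V=-|\cdot|$, and fix an integer $K\ge\max\{C,1/\eta\}$.

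Choose $m$, polynomial in $q$, so large that (6) holds and $qCKm^{2\beta}\le m$. Replace each edge $ab$ of the instance by the graph of Proposition 10, with profile $F_{ab}$. That graph comes from a fixed network with rational variances, so it can be built in polynomial time. Add a pendant path to reach exactly $m$ edges. Set $\theta^\circ=0$, sample the measurements, and run the algorithm.

For angles $x$ on the nodes of the instance, let $\Phi(x)=\sum_{ab}|x_a-x_b|$. A random diameter of the circle cuts $\Phi(x)/\pi$ edges on average, as in [17]. Hence $\max\Phi=\pi q^\star$, and from any $x$ we can find a cut of at least $\Phi(x)/\pi$ edges in polynomial time.

The least cost compatible with $x$ is $\sum_{ab}F_{ab}(x_b-x_a)$. If the algorithm succeeds, the restriction $x$ of its output therefore satisfies

$$K\Phi(x)\ge K\pi q^\star-1-\sum_{ab}\operatorname{osc}(F_{ab}-KV).$$

By Markov's inequality, the sum is at most $6\eta Kq$ with probability at least $5/6$. So with probability at least $1/2$, up to a negligible sampling error, we obtain a cut of size at least

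$$q^\star-7\eta q/\pi\ge(1-5\eta)q^\star>\alpha q^\star .$$

Repetition amplifies the success probability.

2) Here $S=m^{1-2\beta}\to0$. The noise sum along any circuit has variance at most $S$. With probability at least $1-2me^{-\pi^2/(2S)}$, the sums along all fundamental circuits are smaller than $\pi$ in absolute value. Rounding then recovers the true wraparounds, and the linear solve [1, (93)] returns $\theta^\circ+z$. By (4) and Lemma 3, $\mathbb P(h^\star\ne0)\le e^{8S}-1\to0$. When $h^\star=0$, Lemma 1 gives $\theta^\star=\theta^\circ+z$. ∎

## VIII. CONCLUSION

We determined the worst-case error of maximum likelihood orientation estimation up to constant factors. Table II summarizes the results for adjacent nodes. The Gaussian guarantee of [1] extends asymptotically to the single optimal estimate when $\sigma\ll m^{-1/3}$. When $\sigma\gg m^{-1/3}$, with $\sigma\to0$, that estimate can be worse than the raw measurement by an unbounded factor. At $\sigma$ of order $m^{-1/4}$ its error need not vanish.

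TABLE II. WORST CASE OVER GRAPHS FOR $\sigma=m^{-\beta}$, WITH $\beta$ RATIONAL

| Range | Expected error across an edge | Computing $\theta^\star$ from random data |
|---|---|---|
| $\beta>1/2$ | $\Theta(\sigma)$ | Polynomial time, with high probability |
| $1/3\le\beta<1/2$ | $\Theta(\sigma)$ | Hard unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |
| $1/4<\beta<1/3$ | $\Theta(m\sigma^4)$ | Hard unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |
| $0<\beta\le1/4$ | $\Theta(1)$ | Hard unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |

The constants in the examples come from nested limits, and we have not estimated them. The examples limit what can be proved for all graphs, and they do not predict failure on standard datasets. Two questions remain open: the size of the smallest network whose mean profile prefers $\pi$ to $0$, and the corresponding exponents for $\mathrm{SO}(3)$.

## APPENDIX

**Lemma 16** (A uniformly distributed minimizer). *Let $a_k,b_k$ be independent standard Gaussians. The function*

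$$W(\phi)=2\sqrt2\sum_{k\ge1}\frac{a_k\cos k\phi+b_k\sin k\phi}{k^2}$$

*is realizable. Its minimizer is almost surely unique, and is uniform on $\mathbb T$.*

*Proof:* Let $H_t$ consist of $N=\lceil t^4\rceil$ parallel edges of variance $s=\sqrt N/t\ge t$. Then

$$F_{H_t}/t=N^{-1/2}\sum_{j=1}^NQ(\cdot-\epsilon_j).$$

Modulo $2\pi$, each $\epsilon_j$ has density $\frac1{2\pi}\big(1+2\sum_{k\ge1}e^{-k^2s/2}\cos k\phi\big)$. This is within $O(e^{-t/2})$ of uniform in total variation. Replacing the $\epsilon_j$ by independent uniform angles $U_j$ therefore changes the law by $O(\sqrt Ne^{-t/2})=o(1)$ in $D$.

Since $Q(\phi)=\pi^2/3+4\sum_{k\ge1}(-1)^kk^{-2}\cos k\phi$, the resulting function is, up to a constant,

$$4\sum_{k\ge1}\frac{(-1)^k}{k^2}\Big(\frac{\sum_j\cos kU_j}{\sqrt N}\cos k\phi+\frac{\sum_j\sin kU_j}{\sqrt N}\sin k\phi\Big).$$

The normalized sums are centered and uncorrelated, with variance $1/2$. The terms with $k>k_0$ have total expected norm $O(1/k_0)$, uniformly in $N$, and the same holds for $W$. The first $k_0$ terms converge by the multivariate central limit theorem. That convergence holds in $D$ because second moments are bounded. Thus $W$ is realizable.

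Condition on the coefficients with $k\ge2$. Then $\min W$ is a finite concave function of $(a_1,b_1)$, so it is differentiable almost everywhere. Each minimizer $\phi$ supplies the supergradient $2\sqrt2(\cos\phi,\sin\phi)$, so the minimizer is almost surely unique. It is uniform because the law of $W$ is invariant under rotations. ∎

**Lemma 17** (Replacing a node by a tree). *Consider a rooted tree with marked leaves $l_1,\dots,l_N$, of which $n_f$ lie below edge $f$. Let $J_{\mathrm{tree}}(x)$ be the cost of its edges, and let $\Phi:\mathbb T^N\to\mathbb R$ be $M$-Lipschitz in each coordinate. For every $y\in\mathbb T$,*

$$\Big|\min_{x:\ x_{\mathrm{root}}=y}\{\Phi(x_{l_1},\dots,x_{l_N})+J_{\mathrm{tree}}(x)\}-\Phi(y,\dots,y)\Big|\le\sum_f\Big(Mn_f|\epsilon_f|+\tfrac14M^2n_f^2\sigma_f^2\Big).$$

*The bound persists if $\Phi$ depends on further variables, with the same constant $M$, and both terms are minimized over them.*

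*Proof:* Let $r_f$ be the residuals. Summing along the paths from the root gives

$$|\Phi(x_{l_1},\dots,x_{l_N})-\Phi(y,\dots,y)|\le M\sum_fn_f(|r_f|+|\epsilon_f|).$$

Setting all residuals to zero bounds the minimum from above. For the bound from below, use

$$|r_f|^2/\sigma_f^2-Mn_f|r_f|\ge-M^2n_f^2\sigma_f^2/4 .$$

The last assertion follows because these bounds are uniform. ∎
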